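# A Lower Bound for Kernel Tests of Independence Between Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The HSIC independence test of Gretton et al. was first evaluated on two uncorrelated but dependent variables, each hidden along a random direction in $d$-dimensional Gaussian noise. We determine the best sample size exponent that any fixed choice of kernels can achieve on this problem as $d\to\infty$. We assume that the sources have densities and finite moments of all orders, and that their moments first differ from Gaussian ones at order $s$. With at most $d^{s/2-\varepsilon}$ observations, the HSIC permutation test then has asymptotic power no greater than its level, for every pair of kernels chosen before seeing the data. The exponent is attained by a Gaussian kernel of squared width $\sqrt d$, whereas a fixed squared width of order $d$ requires order $d^{s-1}$ observations. The lower bound follows from a general theorem on tests that threshold sums of functions of boundedly many observations. These functions need only be measurable.

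## 1 Introduction

The Hilbert-Schmidt independence criterion (HSIC) gives an independence test for each pair of kernels. Gretton et al. [9] introduced these tests and compared them with contingency tables on a problem from independent subspace analysis. All methods lost power as the dimension grew, although HSIC lost less. How much of this loss could a better kernel recover?

High-dimensional kernel tests have since been analysed for particular families of kernels [11, 16, 17, 18]. These analyses rely on expansions and limit theorems which an arbitrary kernel need not satisfy. The minimax bounds of [4] concern the estimation of HSIC. No bound applying to all tests can answer our question, since an unrestricted test needs only $O(d)$ observations here.

The exponent $s/2$ is predicted by statistical query and low-degree lower bounds for hidden direction problems [2, 6, 7]. A low-degree bound compares the shift in a statistic's mean with its standard deviation. This does not bound the power of a test based on its *quantiles*, since the variance may come from events that almost never occur. Lower bounds for thresholded statistics are a recognised gap in that theory [15].

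The closest result we know is due to Diakonikolas, Kane, Liu and Pittas [5]. They rule out thresholds of polynomials in the coordinates, for sample sizes up to roughly $d^{(s-1)/4}$. We reach the exponent $s/2$, allow arbitrary functions of boundedly many observations, and allow many adaptively chosen thresholds. Their result permits polynomially growing degree, which ours does not. Other consequences of low-degree bounds, for symmetric statistics after noise is added, appear in [10].

We give three main results. First, we prove that a moment bound on the correlations between alternatives bounds the power of threshold tests (Theorem 1). Second, we obtain the optimal exponent for HSIC on the subspace problem, and show that the kernel scale used in [9] misses it (Theorems 2 and 3). Third, we show that fixed contingency tables need polynomially more data than the best HSIC test when $s$ is odd (Theorem 4). Table 1 collects the rates.

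*Table 1: Sample sizes $m$ for Problem 1 as $d\to\infty$. Failure means that average power is at most the level plus $o(1)$.*

| Test | Outcome |
|---|---|
| HSIC, Gaussian kernel, fixed $\sigma^2\asymp d$ | fails if $1\ll m\ll d^{s-1}$ |
| Power-divergence table, any fixed partitions | fails if $m\le d^{\lceil s/2\rceil-\varepsilon}$ |
| HSIC, any fixed kernels | fails if $m\le d^{s/2-\varepsilon}$ |
| HSIC, Gaussian kernel, $\sigma^2=\sqrt d$ | succeeds if $m\gg d^{s/2}$ |
| Unrestricted | succeeds if $m\gg d$ |

Section 2 defines the problem and the tests. Section 3 proves the general lower bound, and Section 4 applies it to subspaces.

## 2 Definitions and description of the tests

The following is the first experiment of [9], with the dimension allowed to grow.

**Problem 1** *Let $A_1,A_2$ be independent sources with densities, mean zero, variance one, and finite moments of all orders, not both Gaussian. Fix $\theta\in(0,\pi/4]$ and set*
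$$S=A_1\cos\theta-A_2\sin\theta,\qquad T=A_1\sin\theta+A_2\cos\theta .$$
*Draw $w=(u,v)$ once, where $u,v$ are independent and uniform on the unit sphere of $\mathbb R^d$. Let $Q_w$ be the law of*
$$(x,y)=(Su+\xi,\;Tv+\zeta),$$
*where $\xi$ and $\zeta$ are standard normal on $u^\perp$ and $v^\perp$, independent of each other and of the sources. Given $m$ independent observations $z_i=(x_i,y_i)$ from $Q_w$, with $w$ unknown, can we reject the independence of $x$ and $y$?*

Let $s\ge3$ be the least order at which a moment of either source differs from that of $\mathcal N(0,1)$. Thus $s=3$ if a source is skewed. We write $P$ for the standard normal law on $\mathbb R^{2d}$, which satisfies the null hypothesis. Average power means power averaged over $w$.

For Gram matrices $\mathbf K,\mathbf L$ and $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$, the statistic of [9] is
$$\mathrm{HSIC}_b=m^{-2}\operatorname{trace}(\mathbf{KHLH}).$$
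The permutation test recomputes it after applying $B$ independent uniform permutations to the $y_i$. If $B'$ of these values are at least the observed one, the test sets $\hat p=(1+B')/(1+B)$ and rejects when $\hat p\le\alpha$. The exhaustive version uses the corresponding fraction of all $m!$ permutations.

A statistic has *order $D$* if it can be written
$$f(z_1,\dots,z_m)=\sum_{|I|\le D}f_I(z_I)$$
with measurable real functions $f_I$. We require neither symmetry nor integrability. A *$(D,B)$ comparison test* asks at most $B$ questions of the form "is $f\ge0$?", with each $f$ of order $D$, and decides from the answers. Each question may depend on earlier answers and on independent randomness.

The permutation test with $B$ permutations is a $(4,B)$ comparison test for any kernels. Tuning is also allowed, since bisection obtains one binary digit per comparison. For the median distance this uses pair counts, of order 2. The moment estimates in the Gamma approximation of [9] have order at most 8. Hence both tests of [9] are comparison tests when these tuning quantities are stored to a finite number of digits.

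For contrast, consider the supremum of $|\hat P(E\times E')-\hat P_x(E)\hat P_y(E')|$ over halfspaces $E,E'$, where $\hat P$ is the empirical law. These sets have VC dimension $O(d)$, so the statistic is within $O_P(\sqrt{d/m})$ of its population value, uniformly over distributions. That value is zero under independence and is bounded below in Problem 1. Thus $m\gg d$ suffices for an unrestricted test.

## 3 The lower bound

In this section $P$ is any probability measure on a space $\mathcal Z$, and $w$ has any prior. The alternatives $Q_w$ have jointly measurable densities $L_w$ with respect to $P$. Inner products are taken under the appropriate power of $P$. For independent $w,w'$, put
$$\chi=\langle L_w,L_{w'}\rangle-1,\qquad \Delta=m|\chi|.$$
We identify a test with its rejection probability $\Phi$ given the sample, and write $P^m\Phi$ for its expectation under $P^m$.

**Theorem 1** *Let $D,B\ge1$, $0<\varepsilon\le1$, $\gamma=\lceil18/\varepsilon\rceil$ and $p=(15\gamma^2B)^{2^D}$. Suppose that*
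$$m^\varepsilon\ge5\gamma,\qquad (\mathbf E\Delta^p)^{1/p}\le m^{-\varepsilon}.\tag{1}$$
*Then every $(D,B)$ comparison test satisfies*
$$\mathbf E_w\,|Q_w^m\Phi-P^m\Phi|\le2m^{-\varepsilon/2}.$$

Moments of $\chi$ also control the samplewise low-degree likelihood ratio [2]. The work here is to show that a comparison test cannot use the rest of the likelihood ratio.

**Expansion of the likelihood ratio** Write $\eta=m^{-\varepsilon}$, so that $\eta\le1/90$ and $m\ge90$. Set $g_w=L_w-1$ and $g_{w,I}=\prod_{i\in I}g_w(z_i)$. Then
$$L_w^{\otimes n}=\sum_{I\subseteq\{1,\dots,n\}}g_{w,I},\qquad \langle g_{w,I},g_{w',I'}\rangle=\chi^{|I|}\,\mathbb 1\{I=I'\}.$$
For a bounded function $\Phi$ on $\mathcal Z^n$, define
$$\Lambda_w^K=\sum_{|I|<K}g_{w,I},\qquad R_K(w,\Phi)=\langle L_w^{\otimes n}-\Lambda_w^K,\Phi\rangle .$$

Suppose $H_w$ is a fixed linear combination of the $g_{w,I}$ with $|I|\le p$, on any number of coordinates. If $\Psi$ is bounded and does not depend on $w$, the Cauchy-Schwarz inequality gives
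$$|\mathbf E_w\langle H_w,\Psi\rangle|\le\|\Psi\|_2\,\big(\mathbf E\langle H_w,H_{w'}\rangle\big)^{1/2}.\tag{2}$$
Fubini's theorem applies because $\langle|g_w|,|g_{w'}|\rangle\le4+\chi$ and $\mathbf E|\chi|^p<\infty$. In particular, $L_w$ need not be square integrable.

**Reduction of the order** For the induction we let a test depend arbitrarily on a few extra observations. A *family of order $D$ and size $M$* is a jointly measurable function
$$\Phi_V(z)=\prod_{b=1}^M\mathbb 1\{f_b(V,z)\ge0\},\qquad V\in\mathcal Z^M,\quad z\in\mathcal Z^n,\quad n\le m,$$
where $f_b(V,z)=\sum_{|I|\le D}f_{b,I}(V,z_I)$. Fewer inequalities or extra observations are allowed, by padding.

**Lemma 1** *Assume (1), with $\gamma=\lceil 18/\varepsilon\rceil$, for some $p\ge(15\gamma^2M)^{2^D}$. Every family of order $D$ and size $M$ satisfies*
$$\mathbf E_w\mathbf E_{V\sim Q_w^M}\,|R_{\gamma M}(w,\Phi_V)|\le m^{-M}.$$

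The idea is to replace the threshold zero by the value of the statistic at a reference point. Terms common to the two values cancel, which lowers the order. Lowering a degree by taking differences is a classical device (see, for instance, [1]). Here it removes any need for moments or anticoncentration of the statistic.

**Proof** We use induction on $D$. If $D=0$, then $\Phi_V$ is constant in $z$ and the remainder vanishes. For $D\ge1$, set
$$K=\gamma M,\quad q=6K,\quad N=m^{3K},\quad M'=15K^2,\quad K'=\gamma M'.$$
Since $15\gamma^2M'=(15\gamma^2M)^2$, the induction hypothesis applies to order $D-1$ and size $M'$.

*Step 1: splitting the sample.* Group the sets $I$ with $|I|\ge K$ according to their $K$th smallest element. This gives
$$L_w^{\otimes n}-\Lambda_w^K=\sum_{j=K}^nF_{w,j}\otimes L_w^{\otimes(n-j)},\qquad F_{w,j}=\sum_{|I|=K,\ \max I=j}g_{w,I}.\tag{3}$$
Fix $j$ and write $F_w=F_{w,j}$. Denote the first $j$ observations by $U$ and the others by $Z$. It suffices to bound
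$$t_j=\mathbf E\,|\langle F_w,\Phi_V(\cdot,Z)\rangle|,$$
where, given $w$, the coordinates of $V$ and $Z$ are independent with law $Q_w$.

Let $\lambda_w$ be the average of $\prod_{i\in I}(1+L_w(z_i))/2$ over the sets $I$ appearing in $F_w$. This is a probability density on $\mathcal Z^j$, and
$$|F_w|\le(2m)^K\lambda_w,\qquad |\langle F_w,F_{w'}\rangle|\le\Delta^K,\qquad \langle\lambda_w,\lambda_{w'}\rangle\le(1+\Delta)^K.\tag{4}$$
The last inner product is an average of terms $(1+\chi/4)^{|I\cap I'|}$.

One can sample from $\lambda_w$ using at most $K$ draws from $Q_w$, together with randomness independent of $w$. Choose $I$ uniformly, and toss a fair coin for each $i\in I$ to select $Q_w$ or $P$. Draw all other coordinates from $P$.

*Step 2: reference points.* For $\bar U=(U_1,\dots,U_M)\in(\mathcal Z^j)^M$, define
$$\Phi_{V,\bar U}(U,Z)=\prod_{b=1}^M\mathbb 1\{f_b(V,U,Z)-f_b(V,U_b,Z)\ge0\},\qquad X(\bar U)=\langle F_w,\Phi_{V,\bar U}(\cdot,Z)\rangle.$$
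Fix $w,V,Z$. For each $b$, independently draw a pool of $N$ points from $\lambda_w$. Choose $U_b$ in that pool with the least nonnegative value of $f_b(V,\cdot,Z)$. We approximate $\Phi_V$ by $\Phi_{V,\bar U}$, or by zero if some pool has no nonnegative value.

The approximation can be wrong at $U$ only if, for some $b$, the value $f_b(V,U,Z)$ is nonnegative and strictly below every nonnegative value in pool $b$. For an independent $U\sim\lambda_w$, exchangeability bounds the probability of this by $1/(N+1)$ for each $b$. Ties do not affect the bound.

There are $N^M$ ways to choose one point from each pool. Bounding the largest $|X|$ by its $q$th moment, and using (4), we obtain
$$t_j\le N^{M/q}(\mathbf EX^q)^{1/q}+(2m)^KM/N.\tag{5}$$
Here the expectation is over $w,V,Z$ and $\bar U\sim\lambda_w^{\otimes M}$.

*Step 3: the moment.* Expand $X^q$ using $q$ integration variables $U^1,\dots,U^q$. Put $W=(V,\bar U,U^1,\dots,U^q)$ and
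$$H_w=L_w^{\otimes M}\otimes\lambda_w^{\otimes M}\otimes F_w^{\otimes q},\qquad \Psi_W(Z)=\prod_{i=1}^q\Phi_{V,\bar U}(U^i,Z).$$
Then
$$\mathbf EX^q=\mathbf E_w\langle H_w\otimes\Lambda_w^{K'},\Psi\rangle+\mathbf E_w\int H_w(W)\,R_{K'}(w,\Psi_W)\,dP(W).\tag{6}$$

For the first term, set $h=M+KM+K'$. We have $Kq+h\le2K'\le p$ and $2K'=5\gamma Kq$. By (2), (4) and (1), the square of this term is at most
$$\mathbf E\big[\Delta^{Kq}(1+\Delta)^h\big]\le\eta^{Kq}(1+\eta)^h\le(e\eta)^{Kq}.$$

For the second term, consider $f_b(V,U^i,Z)-f_b(V,U_b,Z)$. Every summand whose index set avoids $\{1,\dots,j\}$ cancels. The difference therefore has order $D-1$ in $Z$, and $\Psi_W$ is a product of $qM\le M'$ inequalities of that order.

By (4), $|H_w|$ is at most $(2m)^{Kq}$ times the density $L_w^{\otimes M}\otimes\lambda_w^{\otimes(M+q)}$. A sample $W$ from this density can be generated from $M+K(M+q)\le M'$ draws from $Q_w$ and independent randomness. Conditional on that randomness, $\Psi_W$ is a family of order $D-1$ and size $M'$. By induction, the second term of (6) has absolute value at most
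$$(2m)^{Kq}m^{-M'}\le m^{-3K^2}\le\eta^{Kq/2}.$$

Since $e\eta\le\eta^{1/2}$ and $\varepsilon K\ge18M$, it follows that
$$(\mathbf EX^q)^{1/q}\le2(e\eta)^{K/2}\le2m^{-9M/2}.$$
As $N^{M/q}=m^{M/2}$, (5) gives $t_j\le2m^{-4M}+Mm^{-K}$. There are at most $m$ terms in (3), and their sum is at most $m^{-M}$. ∎

**Proof of Theorem 1** Condition on the randomness of the test. Write each negative answer as $1-\mathbb 1\{f\ge0\}$ and expand. This expresses $\Phi$ as a linear combination of families of order $D$ and size $B$, with coefficients of total absolute value at most $3^B$. With $K=\gamma B$, Lemma 1 gives
$$\mathbf E_w|R_K(w,\Phi)|\le(3/m)^B\le3/m.$$
Next apply (2) with $H_w=(\Lambda_w^K-1)^{\otimes2}$ and $\Psi=\Phi^{\otimes2}$:
$$\mathbf E_w\langle\Lambda_w^K-1,\Phi\rangle^2\le\Big\|\sum_{i=1}^{K-1}\Delta^i/i!\Big\|_2\le e^\eta-1\le2\eta.$$
Finally, $Q_w^m\Phi-P^m\Phi=\langle\Lambda_w^K-1,\Phi\rangle+R_K(w,\Phi)$, and $\sqrt{2\eta}+3/m\le2\sqrt\eta$. ∎

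## 4 Independence of subspaces

We return to Problem 1. The sources, the angle and the level $\alpha$ are fixed, and $d\to\infty$. Constants do not depend on $d$ or $m$.

**Arbitrary kernels** The kernels below may depend on $d$, $m$, $\theta$ and the source distributions.

**Theorem 2** *Fix $D\ge1$ and $0<\varepsilon<1$, let $c=\varepsilon/(24s\,2^D)$, and suppose $m\le d^{s/2-\varepsilon}$ in Problem 1.*

*(a) Uniformly over $(D,B)$ comparison tests with $B\le d^c$,*
$$\mathbf E_w|Q_w^m\Phi-P^m\Phi|\to0.\tag{7}$$

*(b) For any measurable kernels chosen before seeing the data, the HSIC permutation test has average power at most $\alpha+o(1)$. This holds for any number of permutations and for the exhaustive test, uniformly over kernels.*

We first bound $\chi$, following the Hermite calculation of [7] and truncating as in [6]. Fix $0<\delta\le1/12$ and condition $(S,T)$ on $[-R,R]^2$, where $R=d^\delta$. The discarded probability decreases faster than every power of $d$, so the law of a polynomial-size sample changes by $o(1)$ in total variation. Let $L_w$ be the density of the truncated model.

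Let $h_a$ be the orthonormal Hermite polynomials, and put $c_{ab}=\mathbf E\,h_a(S)h_b(T)$ after truncation. For fixed $a,b$ these coefficients are bounded. For $1\le a+b<s$ they decrease faster than every power of $d$, since they vanish before truncation.

With $\rho=u^\top u'$ and $\tau=v^\top v'$, Mehler's formula gives
$$\chi=\sum_{a+b\ge1}c_{ab}^2\,\rho^a\tau^b.\tag{8}$$
Set $r=\max(|\rho|,|\tau|)$ and $G_J(r)=\sum_{a+b\ge J}c_{ab}^2r^{a+b}$.

**Lemma 2** *For fixed $J\ge1$, all large $d$, and $1\le p\le d^\delta$, we have $\|G_J(r)\|_p\le C_Jd^{-J(1/2-3\delta)}$.*

**Proof** On the diagonal, Mehler's formula reads $\sum_ar^ah_a(x)^2=(1-r^2)^{-1/2}e^{rx^2/(1+r)}$. Hence, by Jensen's inequality,
$$G_0(r)\le(1-r^2)^{-1}e^{2rR^2/(1+r)}.$$
The same diagonal bound justifies the termwise integration in (8). At $r_0=1/(2R^2)$ we get $G_0(r_0)\le4$, so
$$G_J(r)\le4(2R^2r)^J+e^{R^2}(1-r^2)^{-1}\mathbb 1\{r>r_0\}.$$
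Since $\|r\|_{Jp}\le C\sqrt{Jp/d}$, the first term has the required norm. The density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. The second term therefore has $L^p$ norm at most
$$4\sqrt d\,\exp\big(R^2-d/(16R^4p)\big),$$
which decreases faster than every power of $d$. ∎

**Proof of Theorem 2** For (a), we may take $m=\lfloor d^{s/2-\varepsilon}\rfloor$, since a test can ignore observations. Choose $\delta=\varepsilon/(12s)$. By (8) and Lemma 2, for $p\le d^\delta$ and large $d$,
$$\|m\chi\|_p\le Cd^{-3\varepsilon/4}\le m^{-\varepsilon/s}.$$
Apply Theorem 1 with $\varepsilon/s$ in place of $\varepsilon$. The moment order it requires is $O(B^{2^D})=O(d^{\delta/2})$, which is in range.

For (b), take $D=4$ and $B_0=\lfloor d^c\rfloor$. With at most $B_0$ permutations, (a) applies directly. Otherwise, let $\hat p_0$ use $B_0$ permutations. Given the data, both $\hat p$ and $\hat p_0$ have root mean square distance $O(B_0^{-1/2})$ from the exhaustive value. For each fixed $\beta>0$, the average power is thus at most
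$$\Pr(\hat p_0\le\alpha+\beta)+o(1)\le\alpha+\beta+o(1),$$
by (a) and the validity of $\hat p_0$ under $P$. ∎

This proof applies to any law of $(S,T)$ with a density, finite moments of all orders, and standard Gaussian moments below order $s$. It therefore also covers a single hidden direction, as in [5].

**Gaussian kernels** We now use $\exp(-\|x-x'\|^2/\sigma^2)$ for both kernels. The population median of the squared distance is $(2+o(1))d$, so the median heuristic of [9] has the scale considered in part (b).

**Theorem 3** *In Problem 1, use the exhaustive HSIC permutation test, or a fixed number $B\ge1/\alpha-1$ of permutations. The following hold for every $w$.*

*(a) If $\sigma^2=\sqrt d$ and $m/d^{s/2}\to\infty$, the power tends to one.*

*(b) If $\sigma^2\asymp d$ is deterministic, $m\to\infty$ and $m/d^{s-1}\to0$, the power is at most $\alpha+o(1)$.*

**Proof** Put $t=\sigma^{-2}$. We first collect the estimates common to both parts.

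*The population value.* Let $\kappa_1,\kappa_2$ be the order $s$ cumulants of the sources, which are not both zero. For $a+b=s$, the corresponding joint cumulant of $(S,T)$ is
$$\kappa_1\cos^a\theta\sin^b\theta+\kappa_2(-\sin\theta)^a\cos^b\theta.$$
The two linear forms given by $a=1,2$ have determinant $(\sin\theta\cos\theta)^{s-1}\ne0$. So at least one mixed cumulant is nonzero.

If $\varphi$ is the characteristic function of $(S,T)$, then $\varphi(\omega)-\varphi(\omega_1,0)\varphi(0,\omega_2)$ is bounded by $C\|\omega\|^s$ and has a nonzero Taylor term of degree $s$. The noise factors out of HSIC. With $\omega\sim\mathcal N(0,2t\mathbf I_2)$, dominated convergence gives
$$\mathrm{HSIC}=\nu^2\,\mathbf E|\varphi(\omega)-\varphi(\omega_1,0)\varphi(0,\omega_2)|^2\asymp\nu^2t^s,\qquad \nu=(1+4t)^{-(d-1)/2}.\tag{9}$$

*The permuted statistic.* Let $\mathcal U$ be the space of symmetric $m\times m$ matrices with zero diagonal and zero row sums. It has dimension $n_0=m(m-3)/2$. Let $\tilde{\mathbf K},\tilde{\mathbf L}$ be the orthogonal projections of the Gram matrices onto $\mathcal U$. The unbiased HSIC estimate after a permutation $\pi$ is
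$$U_\pi=\frac{\langle\tilde{\mathbf K},\tilde{\mathbf L}^\pi\rangle}{m(m-3)}$$
[13, 14]. It is bilinear in the kernels, and vanishes when either has the form $f(x)+f(x')$.

Put $a_i=m^{-1}\sum_{j\ne i}k_{ij}$ and $b_i=m^{-1}\sum_{j\ne i}l_{ij}$. Since the Gram diagonals are constant, expanding the trace shows that $\mathrm{HSIC}_b$ orders permutations exactly as does
$$\Gamma_\pi=U_\pi+\frac{4m}{(m-2)(m-3)}\,\widehat{\mathrm{cov}}(a_i,b_{\pi(i)}),\tag{10}$$
where $\widehat{\mathrm{cov}}$ is the empirical covariance.

The symmetric group acts irreducibly on $\mathcal U$, by the representation of shape $(m-2,2)$. For uniform $\pi$, Schur orthogonality gives $\mathbf E_\pi\langle\tilde{\mathbf K},\tilde{\mathbf L}^\pi\rangle^2=\|\tilde{\mathbf K}\|^2\|\tilde{\mathbf L}\|^2/n_0$. Consequently, for any symmetric functions $k,l$,
$$U_\pi=O_P(\|k\|_2\|l\|_2/m).\tag{11}$$
Norms of kernels are taken at two independent observations.

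*The observed statistic.* A U-statistic of order four, with kernel $h$ and $h_1=\mathbf E[h\mid z_1]$, has variance at most $16\operatorname{var}(h_1)/m+C\|h\|_2^2/m^2$ [12, Section 5.2]. For $U_{\mathrm{id}}$,
$$2h_1=\mathrm{HSIC}+\langle\phi_c(x)\otimes\psi_c(y),C_{xy}\rangle,$$
where $\phi_c,\psi_c$ are the centred features and $C_{xy}$ is the cross-covariance operator. Writing $k_c,l_c$ for the centred kernels, the Cauchy-Schwarz inequality gives
$$\operatorname{var}(h_1)\le\mathrm{HSIC}\,\|k_c\|_4\|l_c\|_4.\tag{12}$$

*Part (a).* Divide both kernels by $\nu$, which leaves the test unchanged. Their fourth moments are then at most
$$\big((1+4t)^4/(1+16t)\big)^{(d-1)/2}=O(1),$$
and $\mathrm{HSIC}\asymp d^{-s/2}\gg1/m$. By (12), $U_{\mathrm{id}}/\mathrm{HSIC}\to1$ in probability. By (11), $U_\pi=O_P(1/m)$. The second term of (10) is $O_P(1/m)$ for every permutation, by Cauchy-Schwarz. Hence $\Pr(\Gamma_\pi\ge\Gamma_{\mathrm{id}})\to0$, which proves (a).

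*Part (b).* We linearise the kernel, as in [17, 18]. Put $A(\xi)=t(\|\xi\|^2-d+1)$ and $c_0=e^{-2td}\asymp1$. Taylor's theorem gives
$$k(x,x')=c_0\big(1-A(\xi)-A(\xi')+2t\,\xi^\top\xi'\big)+e(x,x'),\qquad \|e\|_4=O(1/d),\tag{13}$$
and likewise for $l$. Both $A(\xi)$ and $t\,\xi^\top\xi'$ have $L^4$ norm $O(d^{-1/2})$.

Let $W_\pi$ be the unbiased statistic for the kernels $2c_0t\,\xi^\top\xi'$ and $2c_0t\,\zeta^\top\zeta'$. For uniform $\pi$, (11) gives $U_\pi-W_\pi=O_P(d^{-3/2}/m)$.

The U-statistic $U_{\mathrm{id}}-W_{\mathrm{id}}$ has a kernel of $L^2$ norm $O(d^{-3/2})$. It has the same mean and the same $h_1$ as $U_{\mathrm{id}}$, because $\xi$ and $\zeta$ are independent. By (9) and (12), its second moment is
$$O\big(d^{-2s}+d^{-s-1}/m+d^{-3}/m^2\big)=o\big((dm)^{-2}\big).$$

By (13), $a_i$ equals $-c_0(1-2/m)A(\xi_i)$, plus a term common to all $i$, plus an error of $L^2$ norm $o(d^{-1/2})$. The analogous statement holds for $b_i$. Independence of the noises makes the empirical covariance in (10) equal to $o_P(1/d)$. Thus, for both the identity and a uniform permutation,
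$$\Gamma_\pi=W_\pi+o_P(1/(dm)).\tag{14}$$

It remains to exclude near ties. The variables $\xi_i^\top\xi_j$, $i<j$, are centred and uncorrelated with equal variance. Each projected noise Gram matrix is therefore isotropic in $\mathcal U$, and
$$\mathbf E[(W_\pi-W_{\mathrm{id}})^2\mid\pi]\asymp(dm)^{-2}\big(1-\operatorname{trace}_{\mathcal U}(\pi)/n_0\big).$$
The trace has second moment one, so the last factor exceeds $1/2$ with probability tending to one.

Given $\pi$, the difference $f=W_\pi-W_{\mathrm{id}}$ is a polynomial of degree four in independent standard normals. The Carbery-Wright inequality [3] gives $\Pr(|f|\le\beta\|f\|_2)\le C\beta^{1/4}$. By (14), the comparisons $\Gamma_\pi\ge\Gamma_{\mathrm{id}}$ and $W_\pi\ge W_{\mathrm{id}}$ agree with probability tending to one. The two p-values therefore differ by $o_P(1)$. The one based on $W$ is valid, since it uses only independent noise. ∎

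**Contingency tables** The next bound is larger by a factor $\sqrt d$ when $s$ is odd.

**Theorem 4** *In Problem 1, fix $0<\varepsilon<1$ and let $m\le d^{\lceil s/2\rceil-\varepsilon}$. Before seeing the data, partition each copy of $\mathbb R^d$ into countably many measurable cells. Then (7) holds in either of the following cases.*

*(a) The number of cells is at most a fixed power of $d$, and the test is any function of the cell labels.*

*(b) The number of cells is arbitrary, and the test depends only on which observations share a row and which share a column.*

Case (b) includes the power-divergence statistics.

**Proof** We use the truncated model with $\delta=1/12$, and may take $m=\lfloor d^{\lceil s/2\rceil-\varepsilon}\rfloor$. For (a), let $E$ range over the $N$ product cells of positive mass. The chi-square divergence of one labelled observation is $\sum_E\langle g_w,\mathbb 1_E\rangle^2/P(E)$.

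The map $u^{\otimes a}\otimes v^{\otimes b}\mapsto h_a(u^\top x)h_b(v^\top y)$ preserves inner products. The tensor $\mathbf Eu^{\otimes2a}$ is the sum over pairings of its indices, divided by $d(d+2)\cdots(d+2a-2)$. As an operator on $(\mathbb R^d)^{\otimes a}$, each pairing has norm at most $d^{\lfloor a/2\rfloor}$. Therefore
$$\mathbf E_w\langle h_a(u^\top x)h_b(v^\top y),\mathbb 1_E\rangle^2\le C\,d^{-\lceil a/2\rceil-\lceil b/2\rceil}\,\|\Pi_{a+b}\mathbb 1_E\|_2^2,$$
where $\Pi_n$ projects onto Hermite degree $n$. Gaussian hypercontractivity gives $\|\Pi_n\mathbb 1_E\|_2\le(q-1)^{n/2}P(E)^{1-1/q}$ for $q\ge2$.

Apply these bounds to the Hermite terms of $g_w$ of degree below $J$, and let $g_w^{J}$ be what remains. As in (8), $|\langle g_w^J,g_{w'}^J\rangle|\le G_J(r)$. The argument for (2), applied to the tensor square, gives $\mathbf E_w\langle g_w^J,\mathbb 1_E\rangle^2\le P(E)\|G_J(r)\|_2$.

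Since $\sum_EP(E)^{1-2/q}\le N^{2/q}$, Lemma 2 bounds the expected divergence by
$$C_{J,q}\big(N^{2/q}d^{-\lceil s/2\rceil}+Nd^{-J/4}\big).$$
This is $o(1/m)$ for large fixed $q$ and $J$. Relative entropy is at most the chi-square divergence and adds over observations, so Pinsker's inequality proves (a).

For (b), merge on each side all cells of Gaussian mass below $m^{-6}$. Let $F$ be the event that two observations share one of these small original cells, on either side. Then $P^2(F)\le2m^{-6}$, and (2) gives
$$\mathbf E_wQ_w^2(F)\le\|1+\chi\|_2\,P^2(F)^{1/2}=O(m^{-3}).$$
With probability $1-O(1/m)$, no pair in the sample belongs to $F$. In that case the merged labels determine which observations share a row or column, and (a) applies. ∎

## 5 Conclusion

For sources with densities and finite moments of all orders, $s/2$ is the optimal sample size exponent of HSIC with fixed kernels on the subspace problem. For $s=4$, a Gaussian kernel at the median scale needs at least order $d^3$ observations. Narrowing the kernel reduces this to $d^2$, and no other kernel lowers the exponent further. Nor does any statistic of bounded order, or tuning by $d^c$ adaptive comparisons. For skewed sources, HSIC attains $d^{3/2}$, while the fixed tables of Theorem 4 need $d^{2-o(1)}$.

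These results are asymptotic in $d$, and the lower bounds of Theorems 2 and 4 leave a factor $d^{o(1)}$ undetermined. They do not cover sources with infinite moments, general data-dependent partitions, or unrestricted kernel learning. The halfspace test of Section 2 shows that a sufficiently rich search can do better.
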